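# Computing the Closure Ordinals of Guarded Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open answer set programming with generalized literals, deriving an atom may take transfinitely many steps. The closure ordinal of a program is the supremum of the numbers of steps needed by its open answer sets, whose universes are countable. We show that this ordinal is computable for guarded programs with at most one positive atom per head. An algorithm either reports that it is $\omega_1$, or finds that it is below $\omega^\omega$ and returns its Cantor normal form. In particular, it is decidable whether every atom of every open answer set is derived at a finite stage.

We prove this for all monotone monadic second-order inductions over regular classes of infinite binary trees. The main step is a decision procedure for systems of upper bounds on stages below $\omega^\omega$. It follows that one can decide whether a formula of the modal or two-way $\mu$-calculus, or an induction on guarded tuples in guarded fixed point logic, has a countable closure ordinal, and compute that ordinal if it does.

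**Keywords:** Answer Set Programming, Open Domains, Fixed Point Logic, Closure Ordinals

## 1. Introduction

The rule
$$well(Y)\gets node(Y),\,[\forall X\cdot f(X,Y)\Rightarrow well(X)]$$
derives $well$ for a node once it has been derived for all predecessors. Over a finite universe it is exhausted after finitely many rounds. In open answer set programming the universe is any countable superset of the constants, and $f$ may be chosen to be a well-order. The rule then runs for as many rounds as the order type.

Heymans, Van Nieuwenborgh and Vermeir [2008] introduced guarded programs with such generalized literals (GgPs) and proved their satisfiability problem decidable. They also state that every atom of an open answer set is derived at a finite stage (their Theorem 5.6). This *finite motivation* property holds without generalized literals, but it fails with them, already for their own infinity axiom (Example 2.1). Their translation to fixed point logic can do without it, since one may argue by transfinite induction. The property matters in its own right, however: it says that ordinary bottom-up evaluation reaches the whole answer set. So which guarded programs have it, and how many steps do the others need? Both questions ask for the *closure ordinal* of a program.

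Whether a closure ordinal is finite is the boundedness problem. Blumensath, Otto and Weyer [2014] decide it for monadic second-order (MSO) inductions on trees and for guarded logics, using a limitedness theorem of Colcombet and Löding. Benedikt et al. [2015] study its complexity for guarded logics.

Work on infinite closure ordinals has centred on the modal $\mu$-calculus. Czarnecki [2010] realizes every ordinal below $\omega^2$, and Milanese and Venema [2019] every ordinal below $\omega^\omega$ using converse modalities. Fontaine [2008] characterizes continuity, a sufficient condition for closing by stage $\omega$. For systems whose recursion variables do not occur under further fixed point operators, Afshari, Barlucchi and Leigh [2025] show that countable closure ordinals are below $\omega^2$. For the same systems, Niwiński, Parys and Skrzypczak [2025] decide countability and compute a bound $\omega\cdot N$. They derive this from a dichotomy for ranks of well-founded witnesses in MSO, where they compute a coarser layered rank and estimate the rank itself. We know of no earlier procedure that decides closure by stage $\omega$, even for the modal $\mu$-calculus.

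We compute the exact ordinal, for every monotone MSO induction over a regular class of binary trees (Theorem 6.3) and for every GgP (Theorem 7.2).

The difficulty is that the stage $\omega$ is not MSO-definable, and a tree on which it falls short of the fixed point may have to be non-regular. Boundedness asks whether different trees exhibit longer and longer derivations. Here a single tree has to exhibit all of them, and at $\omega^k$ this requirement is nested $k$ times.

Our method is to cut an induction into blocks of consecutive stages. We record only whether each local dependency leads to an earlier block, the same block, or a later one, which takes finitely many labels. All blocks can then be run in parallel as one new induction, and lower bounds for that induction transfer back to the original. With blocks of finite length, this reduces the stage $\omega$ to a boundedness problem. With blocks of length $\omega\cdot2$, it reduces the stage $\omega\cdot\alpha$ to the stages $\alpha$ and $\omega$.

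Section 2 fixes notation, and Section 3 represents inductions by games. Section 4 treats finite stages. Section 5 contains the block argument and compares the closure ordinal with any given ordinal below $\omega^\omega$. Section 6 supplies the stopping criterion that turns these comparisons into an algorithm. Sections 7 and 8 apply the result to guarded programs and related formalisms, and Section 9 concludes.

## 2. Preliminaries

The *stages* of a monotone map $\Phi$ on sets are $\Phi^0=\emptyset$, $\Phi^{\alpha+1}=\Phi(\Phi^\alpha)$, and $\Phi^\lambda=\bigcup_{\alpha<\lambda}\Phi^\alpha$ for limits $\lambda$. They increase to the least fixed point $\Phi^\infty$. The *closure ordinal* is the least $\alpha$ with $\Phi^\alpha=\Phi^\infty$. The *rank* of $x$ is the least $\alpha$ with $x\in\Phi^{\alpha+1}$, or $\infty$ if there is none. Ordinals below $\omega^\omega$ are given in Cantor normal form.

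### 2.1 Guarded Programs

We use the programs of Heymans et al. [2008]. Terms are variables and constants, and equality is built in. A *program* is a finite set of rules. The head of a rule is a finite disjunction of literals $a$ or $not\ a$, with at most one positive atom, which is not an equality. The body is a finite conjunction of literals and *generalized literals* $\forall\mathbf Y\cdot\phi\Rightarrow\psi$, where $\phi$ is a Boolean combination of atoms and $\psi$ is an atom. A rule $q(\mathbf t)\lor not\ q(\mathbf t)\gets$ is *free*.

A program is a *GgP* if each non-free rule meets two conditions:

- Its free variables, if any, occur together in a positive body atom.
- In each generalized literal, $\phi$ has an atomic conjunct containing all variables of that literal, free or bound.

These atoms are the *guards*.

An *open interpretation* $(U,M)$ consists of a non-empty countable set $U$ containing the constants and a set $M$ of ground non-equality atoms over $U$. Relative to $(U,M)$, a ground instance of a rule *fires on* a set $B$ of atoms if

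- the atoms under $not$ in its head are true in $M$, and those under $not$ in its body are false in $M$;
- its positive body atoms are true in $B$; and
- for each of its generalized literals and each $\mathbf y$ in $U$, if $\phi[\mathbf y]$ is true in $M$, then $\psi[\mathbf y]$ is true in $B$.

Let $T(B)$ be the set of positive head atoms of the instances that fire on $B$. This is the immediate consequence operator of the reduct. Thus $(U,M)$ is an *open answer set* iff $M=T^\infty$ and no instance without a positive head atom fires on $M$.

We write $\|P\|$ for the supremum of the closure ordinals of $T$ over the open answer sets of $P$. Finite motivation means $\|P\|\le\omega$.

**Example 2.1.** Example 5.3 of Heymans et al. [2008] is the GgP with a free rule for $f(X,Y)$ and the rules
$$\begin{array}{rcl}
q(X)&\gets& f(X,Y)\\
&\gets& f(X,Y),\ not\ q(Y)\\
&\gets& f(X,Y),\ not\ well(Y)\\
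well(Y)&\gets& q(Y),\ [\forall X\cdot f(X,Y)\Rightarrow well(X)].
\end{array}$$
Let $U$ be a countable limit ordinal, let $f$ be its order, and let $q$ and $well$ hold everywhere. This is an open answer set in which $well(\beta)$ has rank at least $\beta$. Hence $\|P\|=\omega_1$.

**Example 2.2.** Let $k\ge1$. In the following GgP $P_k$, a job of level $i$ runs sequences of jobs of level $i-1$. Here $1\le i\le k$, and $first_i$ and $next_i$ have free rules.
$$\begin{array}{rcl}
go_k(a)&\gets&\\
done_0(X)&\gets& go_0(X)\\
in_i(X,Y)&\gets& first_i(X,Y),\ go_i(X)\\
in_i(X,Y)&\gets& next_i(X,Z,Y),\ in_i(X,Z),\ done_{i-1}(Z)\\
go_{i-1}(Y)&\gets& in_i(X,Y)\\
done_i(X)&\gets& go_i(X),\ [\forall Y\cdot in_i(X,Y)\Rightarrow done_{i-1}(Y)].
\end{array}$$
Every subjob is reached by a finite sequence. So, by induction on $i$, $go_i(x)\in T^\beta$ implies $done_i(x)\in T^{\beta+\omega^i+1}$, and all derived atoms other than $done_k(a)$ have rank below $\omega^k$. On the $\omega$-branching tree of height $k$, with siblings run in order, $done_k(a)$ has rank $\omega^k$. Hence $\|P_k\|=\omega^k+1$.

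### 2.2 Monadic Inductions on Trees

A *tree* is a labelling $t$ of the nodes $\{0,1\}^*$ by a finite alphabet. The depth of a node $v$ is its length $|v|$. *Definable* means definable in MSO, uniformly in $t$, and a definable class of trees is *regular*. Definable objects are always given by their formulas. Recall that finiteness of a set of nodes is definable.

For a finite set $Q$ of *states*, a subset of $\{0,1\}^*\times Q$ is a tuple of sets of nodes. Such sets can therefore be quantified over, or added to the labelling.

An *operator* is a definable map $\Phi$ on the subsets of $\{0,1\}^*\times Q$ that is monotone on every tree. We call the pairs $(v,q)$ its *places*. The set $\Phi^\infty$ and each finite stage are definable. We write $\|\Phi\|_t$ for the closure ordinal on $t$, and $\|\Phi\|_L=\sup_{t\in L}\|\Phi\|_t\le\omega_1$.

### 2.3 Automata and Games

Parity games are played by Eve and Adam. A player who cannot move loses, and Eve wins an infinite play if the largest priority seen infinitely often is even. We use three classical results.

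1. Regular classes are, effectively, the languages of nondeterministic parity tree automata [Rabin 1969; Emerson and Jutla 1991].
2. Parity games are determined, and each player has one positional strategy that wins from the whole of that player's winning region [Emerson and Jutla 1991].
3. In a game with a finite arena and an $\omega$-regular winning condition, the winner can be computed and has a finite-memory winning strategy [Büchi and Landweber 1969].

## 3. Monadic Inductions via Games

A *graph* has *positions* $\{0,1\}^*\times Q$ and two definable sets of edges, the *ordinary edges* and the *ticks*. Each edge stays at its node or leads to the parent or a child. The graph is *forward* if no edge leads to the parent. A *game* $G$ is a graph with a definable assignment of owners and of finitely many priorities.

For a set $Z$ of positions, $G(Z)$ is the parity game in which the play stops after the first tick, and Eve then wins iff that tick ends in $Z$. Her winning region $W(Z)$ defines the *operator of $G$*.

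A play following a winning strategy of Eve stays in $W(Z)$ until it stops. Also, $W^\gamma\subseteq W(W^\gamma)$. So Eve can win $G(W^\gamma)$ as soon as any edge, tick or not, enters $W^\gamma$.

**Definition 3.1.** A game is *normal* if its states are divided into *upward* and *downward* ones such that:

1. ticks stay at their node, an edge that changes the node is the only edge leaving its position, and there is no tick-free cycle;
2. edges to the parent start at upward positions;
3. edges to a child, and ordinary edges from downward positions, end at downward positions.

**Theorem 3.2.** *For every operator $\Phi$ one can construct a normal game, whose positions include the places of $\Phi$, such that for all $\alpha$ the places in $W^\alpha$ are exactly those in $\Phi^\alpha$.*

*Proof.* Take a parity automaton that accepts the tree $t$, labelled with a set $Z$ and a single place $x$, iff $x\in\Phi(Z)$.

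From the position $x$, the players explore the tree outwards from the node of $x$. At each node Eve chooses a set $z$ of places at that node. She also chooses a transition that reads the letter of $t$, the set $z$, and the label for $x$ if this is the first node. The transition must agree with the one at the previous node, and at the root it must start in the initial state. Adam then either moves by a tick to a place in $z$, or moves to a neighbouring node other than the previous one.

Positions reached after a move to a child, and before the next tick, are downward. Eve's downward positions carry the priority of the current automaton state, and all other positions have priority $0$. Inserting a position before each change of node makes the game normal.

Under a fixed strategy of Eve, each node is reached by just one history. So a winning strategy from $x$ in $G(Z)$ amounts to a set of places $Z'\subseteq Z$ and an accepting run on $(t,Z',x)$. By monotonicity, one exists iff $\Phi$ derives $x$ from the places in $Z$. The claim follows by induction on $\alpha$. ∎

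Finite lower bounds on ranks have certificates that fit into the labelling. For a positional strategy $\sigma$ of Adam, a *$\sigma$-path* is a path that obeys $\sigma$. It may continue through ticks.

**Definition 3.3.** A *witness* is a pair $(\sigma,E)$ of a positional strategy of Adam and a set of positions, such that $E$ contains all dead ends of Adam and Adam wins every infinite tick-free $\sigma$-path that avoids $E$.

Being a witness is a definable property.

**Lemma 3.4.**

1. *If $(\sigma,E)$ is a witness and every $\sigma$-path from $p$ to $E$ has at least $n$ ticks, then $p\notin W^n$.*
2. *For each tree and each $n\ge1$, there is a witness such that every $\sigma$-path from outside $W^n$ to $E$ has at least $n$ ticks.*

*Proof.* (1) The case $n=0$ is trivial. If the hypothesis holds for $n+1$, then tick-free $\sigma$-paths from $p$ avoid $E$, and by induction their first ticks end outside $W^n$. So $\sigma$ wins $G(W^n)$ from $p$.

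(2) Let $h(p)$ be the minimum of $n$ and the rank of $p$, and let $E=W^1$, the set where $h=0$. For $1\le m\le n$, let $\sigma_m$ be a positional strategy of Adam that wins $G(W^{m-1})$ from every position outside $W^m$. At $p\notin E$, let $\sigma$ move as $\sigma_{h(p)}$ does.

Along a $\sigma$-edge from outside $E$, the value $h$ does not decrease if the edge is ordinary, and decreases by at most one if it is a tick. This gives the bound on ticks. On an infinite tick-free $\sigma$-path avoiding $E$, the value $h$ is eventually constant. The path then follows a single $\sigma_m$, so Adam wins it. ∎

## 4. Finite Stages

We need to decide whether derivations can be made arbitrarily long. When they can, we also need a single tree in which they become longer as the depth increases. We begin with paths in forward graphs.

**Definition 4.1.** A *budget scheme* consists of an ordinal $\kappa$ and, for each $d\in\mathbb N$, an ordinal $a_d<\kappa$ and a monotone map $f_d:\kappa\to\kappa$ with $f_d(0)=0$ and $f_d(\beta)<\beta$ for $\beta>0$. A path starting at depth $d$ has initial budget $a_d$. A tick ending at depth $e$ changes the budget $\beta$ to $f_e(\beta)$, and ordinary edges leave it unchanged. The final budget of a finite path is its *residue*.

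In a *counting scheme*, $\kappa=\omega$ and $f_d(n)=\max(n-1,0)$. A path from depth $d$ then has residue $0$ iff it has at least $a_d$ ticks.

The next proof adapts the limitedness game of Bojańczyk [2015].

**Theorem 4.2.** *Let $L$ be regular, and take a forward graph with definable sets of sources and targets. Exactly one of the following holds, and one can decide which.*

*(a) For some $N$, every $t\in L$ has a path from a source to a target with at most $N$ ticks.*

*(b) For every budget scheme, there is a $t\in L$ in which every path from a source to a target has residue $0$.*

*Proof.* The counting scheme with $a_d=N+1$ shows that (a) and (b) exclude each other.

By adding labels, assume that the letter at a node describes the sources and targets there and the edges that end there. Take a parity automaton for $L$ in which every state has a transition.

Two players, Builder and Pathfinder, start at the root in the initial state. In each round Builder picks a transition, and with it the letter of the current node. Pathfinder *selects* some of the sources at this node and some of the edges ending there, and then picks a child. Pathfinder wins if both of the following hold:

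- (P1) No infinite path of selected edges has infinitely many ticks.
- (P2) The sequence of automaton states is rejecting, or a path of selected edges leads from a selected source to a target.

This is an $\omega$-regular game on a finite arena, so its winner can be computed.

*Suppose Pathfinder wins*, and fix a finite-memory winning strategy. The *record* of a round consists of both players' moves and the memory state after them. Let $N$ be $|Q|$ times the number of possible records.

If a selected path had more than $N$ ticks, two of them would end in the same state, in rounds $d\le d'$ with the same record. If $d=d'$, there is a selected cycle with a tick. If $d<d'$, Builder can repeat his moves of rounds $d+1,\dots,d'$ forever, and Pathfinder's selections repeat with them. Both cases violate (P1).

Now let Builder play an accepting run on any $t\in L$. By (P2) there is a selected path from a source to a target, and it has at most $N$ ticks. So (a) holds.

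*Suppose Builder wins*, and fix a budget scheme. Let $b(p)$ be the largest residue of a path from a source to $p$, or $0$ if there is no such path. The maximum exists, since deleting cycles does not lower a residue and only finitely many simple paths end in $p$. It depends only on the letters at the node of $p$ and its ancestors.

Let Pathfinder select a source $p$ of depth $d$ if $b(p)=a_d>0$. Let him select an edge $p\to q$ if it changes the budget $b(p)$ to $b(q)$ and $b(q)>0$. Along selected edges $b$ never increases, and it drops at each tick, so (P1) holds.

We claim that every $p$ with $b(p)>0$ is reached by a selected path from a selected source. Use downward induction on $b$ over the finitely many positions at a node and its ancestors. Take a path to $p$ with residue $b(p)$. If its budget equals $b$ at every position, then the path and its source are selected. Otherwise, let $p'$ be the last position where its budget is smaller than $b(p')$. The edge leaving $p'$ is selected, by monotonicity and the maximality of $b$, and so are all later edges. Since $b(p')>b(p)$, the induction hypothesis applies to $p'$. This proves the claim.

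Letting the directions vary, Builder's winning strategy produces a tree $t$ with a run on it, and (P2) fails on every branch. Hence $t\in L$, and by the claim $b=0$ at all targets. So (b) holds. ∎

We extend this to arbitrary games by summarizing excursions into subtrees, as is usual for two-way automata [Vardi 1998]. The decidability part is a form of the boundedness theorem of Blumensath et al. [2014]. The second part is what the stage $\omega$ will require.

**Theorem 4.3.** *Let $L$ be regular, $W$ the operator of a game, and $S$ a definable set of positions. It is decidable whether*
$$\text{for every }N\text{ there is a }t\in L\text{ with }S\cap W^N=\emptyset.\tag{1}$$
*If (1) holds, there is one $t\in L$ with the following property for all $n$: if $p\in S$ and all positions reachable from $p$ have depth at least $n$, then $p\notin W^n$.*

*Proof.* Label the trees of $L$ with a witness $(\sigma,E)$, and keep only the edges that obey $\sigma$. Add two states $s,e$, with ordinary edges

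- from $(v,s)$ to $(v0,s)$, to $(v1,s)$, and to the members of $S$ at $v$;
- to $(v,e)$ from $(v0,e)$, from $(v1,e)$, and from the members of $E$ at $v$.

Let $k$ be the resulting number of states. Let $\delta(v,p,q)\in\mathbb N\cup\{\infty\}$ be the least number of ticks on a path from $(v,p)$ to $(v,q)$ inside the subtree of $v$. Thus $\delta(v,s,e)$ is the least number of ticks on a $\sigma$-path from $S$ to $E$ inside that subtree.

An *itinerary* for $(v,p,q)$ is a sequence of distinct states $p=p_0,\dots,p_l=q$, together with a way of making each step. A step is either an edge $(v,p_j)\to(v,p_{j+1})$ or an *excursion*, that is, a pair of edges $(v,p_j)\to(vi,p')$ and $(vi,q')\to(v,p_{j+1})$. We call $(vi,p',q')$ the *inner triple* of the excursion. Label the tree further with a choice of one excursion from each itinerary that has any.

Define a forward graph on triples as follows.

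- The sources are the triples $(v,s,e)$.
- The targets are the triples that have an itinerary without excursions.
- Every itinerary with an excursion gives an edge to its chosen inner triple. This edge is ordinary if the edges of the itinerary are all ordinary and its other excursions all have inner triples with $\delta=0$. Otherwise it is a tick.

The condition $\delta=0$ is definable, so this graph is definable. We make two observations.

First, whatever the choices, a triple with $\delta<\infty$ has a forward path to a target with at most $\delta$ ticks. Indeed, a simple path from $(v,p)$ to $(v,q)$ inside the subtree follows an itinerary. If that itinerary has an excursion, pass to the shorter path inside the chosen one, and repeat. Whenever the forward edge is a tick, the discarded part of the path contains a tick.

Second, suppose the chosen inner triples always have maximal $\delta$. At a target, $\delta\le k$. Along a forward edge from value $\delta$ to value $\delta'$, we have $\delta\le\delta'$ if the edge is ordinary and $\delta\le k(\delta'+2)$ if it is a tick. So a forward path to a target with $m$ ticks starts at a triple with $\delta+2\le(k+2)^{m+1}$.

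Apply Theorem 4.2 to the labelled trees. If (1) holds, then Lemma 3.4(2) and the second observation rule out (a). If (b) holds, then the counting schemes with $a_d=N$, the first observation and Lemma 3.4(1) give (1). So (1) is equivalent to (b) and is decidable.

Finally, take the tree that (b) provides for the counting scheme $a_d=d$. There $\delta(v,s,e)\ge|v|$ for all $v$. For $p$ as in the statement, each $\sigma$-path from $p$ to $E$ lies in the subtree of its topmost node, which has depth at least $n$. The path therefore has at least $n$ ticks, and Lemma 3.4(1) applies. ∎

## 5. Transfinite Stages

### 5.1 Terrains and Windows

Fix a game $G$ with operator $W$.

**Definition 5.1.** A *terrain* declares each edge to be *falling*, *level* or *rising*, and declares some positions to be *marked*.

The *flattened game* $G_\flat$ has two new dead ends at each node, one won by Eve and one won by Adam. Level edges are kept. Each falling edge is replaced by an ordinary edge to the dead end won by Eve at its starting node. Each rising edge is replaced in the same way by an edge to the dead end won by Adam. The operator of $G_\flat$ is $W_\flat$.

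For sets $A\subseteq B$ of positions of $G$, the *middle* of $(A,B)$ is the set $D$ obtained from $B$ by removing the marked positions of $B\setminus A$. The pair is a *window* if

1. level edges from $B\setminus A$ end in $B\setminus A$;
2. rising edges from $B\setminus A$ end outside $B$; and
3. $W(D)\subseteq B$.

A terrain can be added to the labelling, and being a window is then definable. The next lemma holds for every terrain, whether or not it reflects the actual ranks.

**Lemma 5.2.** *Let $(A,B)$ be a window with middle $D$, and suppose no marked position of $B\setminus A$ is in $W_\flat^n$. If $Y_0\subseteq A$ and $Y_{j+1}=W(Y_j)$ for all $j$, then $Y_n\subseteq D$.*

*Proof.* Put $C=B\setminus A$. We show for $j\le n$ that
$$Y_j\subseteq D\quad\text{and}\quad Y_j\cap C\subseteq W_\flat^j.$$
This is clear for $j=0$. Assume it for some $j<n$. Then $Y_{j+1}\subseteq W(D)\subseteq B$.

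Let $p\in Y_{j+1}\cap C$, and take a winning strategy of Eve from $p$ in $G(Y_j)$. Its plays never leave $B$, because their ordinary edges end in $Y_{j+1}$ and their ticks end in $Y_j$.

Let Eve use this strategy in $G_\flat(W_\flat^j)$. While only level edges are taken, the play stays in $C$, so it cannot take a rising edge. A falling edge wins for her. A level tick ends in $Y_j\cap C\subseteq W_\flat^j$ and also wins. Every remaining play is a play of $G(Y_j)$ with the same outcome.

Hence $p\in W_\flat^{j+1}\subseteq W_\flat^n$, and $p$ is unmarked. It follows that $Y_{j+1}\subseteq D$. ∎

Conversely, the actual stages provide terrains with many windows.

**Lemma 5.3.** *Fix a tree and a family of pairwise disjoint intervals $[\beta,\gamma)$ of ordinals, each with a point $\mu\in[\beta,\gamma)$. There is a terrain such that:*

1. *the marked positions are those with rank in one of the intervals $[\mu,\gamma)$;*
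2. *each $(W^\beta,W^\gamma)$ is a window with middle $W^\mu$;*
3. *a position with rank in $[\mu,\gamma)$ is outside $W_\flat^n$ whenever $\beta+n\le\mu$.*

*Proof.* Mark positions as in (1). An edge from a position with rank in $[\beta,\gamma)$ is falling if it ends in $W^\beta$, rising if it ends outside $W^\gamma$, and level otherwise. All other edges are level. Then (2) holds, since $W(W^\mu)=W^{\mu+1}\subseteq W^\gamma$.

For (3), put $C=W^\gamma\setminus W^\beta$. We show $W_\flat^n\cap C\subseteq W^{\beta+n}$ by induction on $n$. A winning strategy of Eve from $C$ in $G_\flat(W_\flat^n)$ takes no rising edge. Its level ticks end in $W_\flat^n\cap C\subseteq W^{\beta+n}$, and its falling edges, read in $G$, end in $W^\beta$. So Eve wins $G(W^{\beta+n})$ from the same position. ∎

### 5.2 The Stage ω

Let $L$ be regular and let $F$ be a definable set of positions. Let $L^\flat$ consist of the trees of $L$, labelled with a terrain, that satisfy the following condition:

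> For every finite set $K$ of nodes, there is a window $(A,B)$ such that $B\subseteq F$ and no position of $B\setminus A$ lies at a node of $K$.

The class $L^\flat$ is regular.

**Theorem 5.4.** *Some tree in $L$ satisfies $W^\omega\subseteq F$ iff, for every $N$, some tree in $L^\flat$ has no marked position in $W_\flat^N$.*

*Proof.* Suppose $W^\omega\subseteq F$ on $t\in L$, and let $N\ge1$. Apply Lemma 5.3 to the intervals $[2Nj,\,2Nj+2N)$ with $\mu=2Nj+N$, for $j\in\mathbb N$. No marked position is in $W_\flat^N$. The windows $(W^{2Nj},W^{2Nj+2N})$ lie within $F$. Their differences are pairwise disjoint, so all but finitely many of them avoid a given finite set of nodes. The labelled tree is thus in $L^\flat$.

Conversely, apply Theorem 4.3 to $L^\flat$, the game $G_\flat$ and the set of marked positions, and take the single tree it provides. Given $n$, choose a window $(A,B)$ with $B\subseteq F$ such that all positions of $B\setminus A$ have depth at least $n$. A path of $G_\flat$ from $B\setminus A$ stays in that set until it enters a dead end at the same node. So no marked position of $B\setminus A$ is in $W_\flat^n$. Lemma 5.2, with $Y_0=\emptyset$, gives $W^n\subseteq F$. This holds for all $n$ on the same tree. ∎

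### 5.3 Stages below ω^ω

Now label trees with two terrains, whose flattened games have operators $W_0$ and $W_1$. Call the pair *sound* if, for $i=0,1$, no position marked in terrain $i$ is in $W_i^\omega$.

Let $\Gamma(Z)$ be the intersection of the middles of all windows $(A,B)$, of either terrain, with $Z\subseteq A$. The pair in which both $A$ and $B$ consist of all positions is always such a window. The map $\Gamma$ is definable and monotone, so it is an operator. One step of $\Gamma$ stands for $\omega$ steps of $W$, in the following sense.

**Theorem 5.5.**

1. *For every sound pair of terrains, $W^{\omega\cdot\alpha}\subseteq\Gamma^\alpha$ for all $\alpha$.*
2. *Every tree has a sound pair of terrains with $W^{\omega\cdot\alpha}=\Gamma^\alpha$ for all $\alpha$.*

*Proof.* (1) Use induction on $\alpha$. The zero and limit cases are immediate. Suppose $W^{\omega\cdot\alpha}\subseteq\Gamma^\alpha$, and let $(A,B)$ be a window with $\Gamma^\alpha\subseteq A$. By Lemma 5.2 with $Y_0=W^{\omega\cdot\alpha}$, its middle contains $W^{\omega\cdot\alpha+n}$ for every $n$. Hence $W^{\omega\cdot(\alpha+1)}\subseteq\Gamma^{\alpha+1}$.

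(2) Obtain terrain $i$ from Lemma 5.3, using the intervals $[\omega\cdot\alpha,\ \omega\cdot(\alpha+2))$ with $\mu=\omega\cdot(\alpha+1)$, for those $\alpha$ whose finite part has parity $i$. The pair is sound by Lemma 5.3(3). For every $\alpha$, one of the terrains has a window with first component $W^{\omega\cdot\alpha}$ and middle $W^{\omega\cdot(\alpha+1)}$. So $\Gamma(W^{\omega\cdot\alpha})\subseteq W^{\omega\cdot(\alpha+1)}$. Induction gives $\Gamma^\alpha\subseteq W^{\omega\cdot\alpha}$, and (1) gives equality. ∎

A *constraint* is a condition $\Phi^\alpha\subseteq F$, where $\Phi$ is an operator and $F$ is definable. By Theorem 3.2, we may take $\Phi$ to be the operator of a game, adding to $F$ all positions that are not places.

Theorem 5.5 then gives an operation that we call *division*. At the cost of additional labels, it replaces a constraint with exponent $\omega\cdot\alpha$ by one constraint with exponent $\alpha$ and two with exponent $\omega$, the latter expressing soundness. The new operators and sets do not depend on $\alpha$. Since $\Gamma$ is again an operator, division can be repeated.

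**Theorem 5.6.** *Take a regular class $L$, operators $\Phi_0,\dots,\Phi_m$, definable sets $F_0,\dots,F_m$, ordinals $\alpha_1,\dots,\alpha_m<\omega^\omega$, and a limit ordinal $\lambda<\omega^\omega$. The following questions are decidable.*

1. *Does some $t\in L$ satisfy $\Phi_j^{\alpha_j}\subseteq F_j$ for $1\le j\le m$?*
2. *Is there, for every $\alpha<\lambda$, such a tree that also satisfies $\Phi_0^\alpha\subseteq F_0$?*

*Proof.* Question (1) is the case of (2) in which $F_0$ contains all places. We decide (2) in three steps.

*Reducing $\lambda$ to $\omega$.* Write $\lambda=\omega\cdot\lambda'$. If $\lambda'$ is a limit, it suffices to consider the cofinal set of exponents $\omega\cdot\alpha$ with $\alpha<\lambda'$. Division then replaces $\lambda$ by $\lambda'<\lambda$ and adds two fixed constraints.

After finitely many such steps, $\lambda=\beta+\omega$ for some $\beta$. Add a set $F'$ to the labelling, add the fixed constraint $\Phi_0^\beta\subseteq F'$, and put $\Psi(Z)=F'\cup\Phi_0(Z)$. The new constraint implies $\Phi_0^{\beta+n}\subseteq\Psi^{n+1}$, while the choice $F'=\Phi_0^\beta$ gives $\Psi^n\subseteq\Phi_0^{\beta+n}$. So we may replace $\Phi_0$ by $\Psi$ and $\lambda$ by $\omega$.

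*Reducing the fixed exponents to $\omega$.* Consider a fixed constraint $\Phi^\alpha\subseteq F$.

- If $\alpha$ is finite, the constraint is definable, and we absorb it into $L$.
- If $\alpha=\beta+n$ with $\beta$ a limit and $0<n<\omega$, add a set $F'$ to the labelling and replace the constraint by $\Phi^\beta\subseteq F'$. Require in $L$ that applying $\Phi$ to $F'$ $n$ times gives a subset of $F$.
- If $\alpha=\omega\cdot\alpha'$ with $\alpha'>1$, apply division.

Each step removes an exponent or replaces it by a smaller one, and otherwise adds only exponents $\omega$. So the process ends with all fixed exponents equal to $\omega$. By running the operators side by side on disjoint sets of places, we merge the fixed constraints into a single constraint $W^\omega\subseteq F$, where $W$ is the operator of a game.

*Deciding the result.* We must decide whether, for every $n$, some tree of $L$ satisfies both $\Psi^n\subseteq F_0$ and $W^\omega\subseteq F$. For fixed $n$ the first condition is definable, so Theorem 5.4 applies to the subclass of $L$ that it defines. The question becomes whether, for all $n$ and $N$, some tree of $L^\flat$ satisfies $\Psi^n\subseteq F_0$ and has no marked position in $W_\flat^N$.

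Since stages increase, we may take $n=N$. Running $\Psi$ and $W_\flat$ side by side and using Theorem 3.2, we obtain an instance of condition (1) of Theorem 4.3, which is decidable. ∎

**Corollary 5.7.** *Given a regular class $L$, an operator $\Phi$ and $\alpha<\omega^\omega$, it is decidable whether $\|\Phi\|_L\ge\alpha$.*

*Proof.* Label the trees of $L$ with a set $F$ such that $\Phi^\infty\not\subseteq F$. We have $\|\Phi\|_t>\beta$ iff some such labelling of $t$ satisfies $\Phi^\beta\subseteq F$. Use Theorem 5.6(1) if $\alpha=\beta+1$, and Theorem 5.6(2) if $\alpha$ is a limit. ∎

## 6. Computing the Closure Ordinal

Corollary 5.7 identifies any closure ordinal below $\omega^\omega$. For a terminating algorithm, we must also recognize when the ordinal is larger. We combine the return sets of Walukiewicz [2001] with a two-mode game in the manner of Skrzypczak and Walukiewicz [2016] and Niwiński et al. [2025].

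Extend $\Phi$ by a new place $x_0$ at the root, derived from $Z$ iff $Z$ contains the original least fixed point. The rank of $x_0$ on $t$ is then $\|\Phi\|_t$. Let $G$ be a normal game for the extended operator, and let $W$ be its operator.

A *configuration* is a pair $(p,R)$, where $p$ is a position of $G$ and $R$ is a set of positions at the parent of the node of $p$. At the root, $R=\emptyset$. A *round* from $(p,R)$ is played as follows.

- If no edge from $p$ changes the node, the owner of $p$ moves as in $G$, and $R$ is kept.
- If the edge from $p$ leads to $p'$ at the parent, the play ends, and Eve wins iff $p'\in R$.
- If it leads to $p'$ at a child, Eve names a set $R'$ of positions at the node of $p$. Adam either descends to $(p',R')$ or *jumps* to $(p'',R)$ for some $p''\in R'$.

The forward game $H$ plays these rounds in two modes. In *lax* mode all edges are ordinary and all priorities are $1$, and before each round Eve may switch to strict mode. In *strict* mode, configurations have the priorities of $G$ and intermediate positions have priority $0$. The ticks of $H$ are the ticks of $G$ and the jumps that are taken in strict mode. They lead to lax mode. Final positions are dead ends of the loser.

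Let $V$ be the operator of $H$, and let $p_0$ be $(x_0,\emptyset)$ in lax mode. The *delay* of $(p,R)$ is the least $\gamma$, if there is one, such that $R\subseteq W^\beta$ implies $p\in W^{\beta+\gamma}$ for all $\beta$.

**Lemma 6.1.** *If $(p,R)$ in lax mode belongs to $V^n$, its delay is below $\omega^n$.*

*Proof.* The case $n=0$ is vacuous. Assume the claim for $n$, and put $\lambda=\omega^n$. The ordinals below $\lambda$ are closed under addition, as are those below $\lambda\cdot\omega$.

Suppose first that Eve wins $H(V^n)$ from $(p,R)$ in strict mode. Let $R\subseteq W^\beta$, and put $Y=\bigcup_{\gamma<\lambda}W^{\beta+\gamma}$. Consider a tick-free play following her strategy.

Whenever the current return set is contained in $Y$, it is contained in one $W^{\beta+\gamma}$ with $\gamma<\lambda$, because it is finite. Every tick or jump that her strategy then allows leads to a configuration with delay below $\lambda$, and hence to a position in $Y$. In particular, every set $R'$ that she names is contained in $Y$. By induction along the play, all return sets are contained in $Y$.

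Let Eve follow this strategy in $G$, imagining that Adam always descends. Every tick and every edge to a parent enters $Y\subseteq W^{\beta+\lambda}$, and she wins all other plays. So $p\in W^{\beta+\lambda+1}$, and the delay is at most $\lambda+1$.

Now suppose she wins $H(V^n)$ from $(p,R)$ in lax mode. The lax part of her strategy has no infinite play, so we may use induction over it to show that all its delays are below $\lambda\cdot\omega$.

- Where she switches mode, the delay is at most $\lambda+1$.
- Where the play ends, it is at most $1$.
- In a round at one node, it is at most $\gamma+1$, where $\gamma$ is the largest delay of the finitely many successors that her strategy allows.
- In a round with an edge to a child, it is at most $\gamma_1+\gamma_2+1$, where $\gamma_1$ is the largest delay after a jump (or $0$ if $R'=\emptyset$) and $\gamma_2$ is the delay after descending. ∎

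**Theorem 6.2.** *For a regular class $L$ and an operator $\Phi$, either $\|\Phi\|_L<\omega^\omega$ or $\|\Phi\|_L=\omega_1$, and one can decide which.*

*Proof.* Label the trees of $L$ with a witness $(\sigma,E)$ for $H$. Apply Theorem 4.2 to the edges obeying $\sigma$, with source $p_0$ and targets $E$.

In case (a), Lemma 3.4(2) shows that $p_0\in V^{N+1}$ on every tree of $L$. Lemma 6.1 gives $\|\Phi\|_L\le\omega^{N+1}$.

In case (b), let $\alpha>0$ be countable. List the ordinals below $\alpha$ as $\beta_0=0,\beta_1,\dots$, allowing repetitions. Use the scheme with $\kappa=\alpha+1$, $a_d=\alpha$, and
$$f_d(\beta)=\max\{\beta_i\mid i\le d,\ \beta_i<\beta\}\qquad(\beta>0).$$
Take the labelled tree that (b) provides, and suppose that $x_0$ has rank below $\alpha$. We construct a play against $\sigma$ that avoids $E$, has finitely many ticks, and is won by Eve. This contradicts Definition 3.3.

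At a configuration $(p,R)$ with $p$ of rank $\rho$, Eve follows a fixed positional winning strategy for $G(W^\rho)$. When asked for $R'$, she names all positions of rank below $\rho$ at the current node. Ranks then never increase, and they drop at each tick of $G$ and each jump.

By normality, the following invariant is maintained: $R$ contains all positions at the parent with rank below $\rho$, and also those with rank $\rho$ if $p$ is upward. Indeed, a descent ends at a downward position, and passing from a downward to an upward position requires a tick or a jump. Hence Eve wins if the play reaches an edge to the parent, and she is never stuck.

Each time the play enters lax mode, including at the start, Eve picks $i$ such that the current rank is $\beta_i$. She switches to strict mode at the first configuration of depth at least $i$. Suppose the budget exceeds $\beta_i$ on entry, as it does at the start. After the next tick of $H$, the budget is at least $\beta_i$ and the rank is below $\beta_i$. So the budget always exceeds the rank. In particular it is positive, and the play avoids $E$.

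If the play is infinite, its rank is eventually constant. From then on it has no jumps or ticks, and it follows one winning strategy in $G$. Its depth is unbounded, because $G$ has no tick-free cycles. So it is eventually in strict mode, and Eve wins it.

This contradiction shows that $\|\Phi\|_L\ge\alpha$ for every countable $\alpha$. ∎

**Theorem 6.3.** *Given a regular class $L$ of binary trees and a monotone MSO operator $\Phi$, one can compute $\|\Phi\|_L$, either as $\omega_1$ or as a Cantor normal form below $\omega^\omega$.*

*Proof.* Test for $\omega_1$ by Theorem 6.2. In the other case, enumerate the Cantor normal forms below $\omega^\omega$. Use Corollary 5.7 to find the $\alpha$ for which $\|\Phi\|_L\ge\alpha$ holds and $\|\Phi\|_L\ge\alpha+1$ fails. ∎

## 7. Closure Ordinals of Guarded Programs

We pass from programs to trees by the standard guarded unravelling [Grädel and Walukiewicz 1999]. We give the details because we need it with constants and need it to preserve every stage.

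**Theorem 7.1.** *From a GgP $P$ one can construct a regular class $L$ and an operator $\Phi$ with $\|\Phi\|_L=\|P\|$.*

*Proof.* Let $k\ge1$ bound the arities in $P$. The letter at a node specifies at most $k$ *registers*, a partial injection linking them to registers of the parent, and a set of non-equality atoms over these registers and the constants.

Such a tree codes an interpretation. Its elements are the constants and the classes of linked registers, and its atoms are those listed at some node. The *bag* of a node consists of the constants and the classes of its registers.

A place is a node together with an atom over registers and constants. If these registers are present at the node, the place denotes a ground atom lying in its bag. Let $\Phi(Z)$ consist of the places that denote an atom of $T(B)$, where $B$ is the set of atoms denoted by $Z$. Equality of coded elements is definable and $T$ is first-order, so $\Phi$ is an operator.

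An instance that fires on such a set $B$ has all its values in one bag. This follows from its guard or, for a free rule, from the truth of its head atom. Hence $\Phi^\alpha$ consists of the places denoting atoms of $T^\alpha$, and every atom of $T^\alpha$ has a place. The trees that code open answer sets therefore form a regular class $L$, and $\|\Phi\|_L\le\|P\|$.

For the converse, let $(U,M)$ be an open answer set. Call a set of non-constant elements *guarded* if it has at most one element or its elements occur together in an atom of $M$. Choose a sequence $g_0,g_1,\dots$ in which every guarded set occurs infinitely often. Assign $g_0$ to the root, the set of $v$ to $v0$, and $g_{|v|}$ to $v1$. At each node, put the assigned elements in registers, link them to the parent's registers holding the same elements, and list all atoms of $M$ over these elements and the constants.

Let $(U^*,M^*)$ be the coded interpretation, $T_*$ its consequence operator, and $\pi:U^*\to U$ the natural projection. Two properties hold.

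- The map $\pi$ is injective on each bag, and an atom lying in a bag is in $M^*$ iff its image is in $M$.
- Suppose $\mathbf a$ lies in the bag of $v$, and the non-constants of $\pi(\mathbf a)$ belong to a guarded set $g$. Then some node $v0^j1$ is assigned $g$, and its bag contains $\mathbf a$.

For $B\subseteq M$, let $B^*$ be the set of atoms that lie in a bag and have their image in $B$. An instance with values in one bag fires on $B^*$ iff its image fires on $B$. For literals, this is the first property. For a generalized literal, only assignments that make its guard true matter. Those in $U^*$ lie in a bag and project to $U$. Those in $U$ lift, by the second property, to a bag containing the given values of the free variables.

An instance over $U$ that fires on $B$ has a guarded set of non-constant values. By the second property, it lifts to a bag containing any prescribed lift of its head atom that lies in a bag. Therefore $T_*(B^*)=T(B)^*$, and by induction $T_*^\alpha=(T^\alpha)^*$ for all $\alpha$. Likewise, no instance without a positive head atom fires on $M^*$.

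So $(U^*,M^*)$ is an open answer set. Every atom of $M$ has a lift, so the two closure ordinals are equal. ∎

Theorems 6.3 and 7.1 give our main result on programs.

**Theorem 7.2.** *The closure ordinal of a GgP is computable. It is $\omega_1$ or below $\omega^\omega$. In particular, it is decidable whether a GgP has the finite motivation property.*

By Examples 2.1 and 2.2, the value $\omega_1$ occurs and the bound $\omega^\omega$ cannot be lowered.

## 8. Relationship with Fixed Point Logics and Ordinal Ranks

The same codes serve for guarded fixed point logic $\mu$GF [Grädel and Walukiewicz 1999].

**Theorem 8.1.** *Let $\theta$ be a $\mu$GF sentence. Let $\varphi(X,\mathbf x)=\gamma(\mathbf x)\land\psi(X,\mathbf x)$ be a $\mu$GF formula, where $\gamma$ is an atom containing all of $\mathbf x$, and $X$ occurs only positively and neither in $\gamma$ nor in guards. The supremum of the closure ordinals of $\varphi$ over the countable models of $\theta$ is computable, and is $\omega_1$ or below $\omega^\omega$. In the latter case it is also the supremum over all models.*

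*Proof.* The truth of a $\mu$GF formula at a tuple lying in a bag depends only on the values of its relation variables at tuples lying in bags. So $\theta$ defines a regular class of codes, and $\varphi$ defines an operator on them.

For a countable model, the restrictions of $\pi$ to the bags of its unravelling form a guarded bisimulation. This remains so when $X$ is interpreted by a set $B$ of guarded tuples and by its lift $B^*$. Formulas of $\mu$GF are invariant under guarded bisimulation [Grädel and Walukiewicz 1999]. Hence the unravelling satisfies $\theta$, and its stages are the lifts of the original stages. Theorem 6.3 now applies.

For the last claim, suppose some model has a tuple of countable rank $\alpha$. Fix positional winning strategies for both players in the evaluation games of $\theta$ and of the countably many formulas $\varphi(\varphi^\beta,\mathbf x)$ with $\beta\le\alpha$. Close a non-empty finite set containing the tuple under the choices of these strategies. This gives a countable substructure on which they still win. It satisfies $\theta$, and its stages up to $\alpha+1$ are the restrictions of the original ones. So the tuple still has rank $\alpha$. ∎

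The standard translation of modal formulas, with $\gamma$ the atom $x=x$, gives the following. There is no restriction on the nesting or alternation of fixed points.

**Corollary 8.2.** *It is decidable whether a formula $\mu X.\varphi$ of the modal or two-way $\mu$-calculus has a countable closure ordinal over all Kripke structures, and if so that ordinal is computable. In particular, closure by stage $\omega$ is decidable.*

Niwiński et al. [2025] consider MSO formulas $\chi(X)$ whose witnesses $X$ contain no infinite chain. The rank of such an $X$ is the least $\gamma$ admitting a map $X\to\gamma$ that strictly decreases from ancestors to descendants. The rank of $\chi$ is the supremum, over the trees that have a witness, of the least rank of a witness. Their Theorem 1.1 states that this is $\omega_1$ or below $\omega^2$, and that one can decide which.

**Corollary 8.3.** *The rank of $\chi$ is computable.*

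*Proof.* Consider the acceptance game of a parity automaton for $\chi$. At each node Eve picks a transition and decides whether the node is in $X$, and Adam picks a child. Her move is a tick iff she puts the node in $X$.

Given an accepting run and a decreasing map $h:X\to\gamma$, induction on $h(v)$ shows that Adam's position at $v\in X$ has rank at most $h(v)$. So the initial position has rank at most $\gamma$. Conversely, let Eve follow a positional winning strategy for $G(W^\rho)$ at each position of rank $\rho$. This yields an accepting run. The ranks of Adam's positions at the nodes of $X$ form a decreasing map into the rank of the initial position.

Thus the rank of the initial position is the least rank of a witness. Let $F$ consist of all other positions. Theorem 5.6 compares the supremum of this rank with any ordinal below $\omega^2$, as in Corollary 5.7. Together with the cited dichotomy, this determines it. ∎

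## 9. Conclusions and Directions for Further Research

Finite motivation does not hold for all guarded programs with generalized literals, but it is decidable, and the exact length of the derivations of such a program can be computed. The argument applies to every monotone MSO induction over a regular class of binary trees. It rests on the fact that a finite labelling suffices to run all blocks of an induction in parallel.

We have not bounded the complexity. Every division passes through MSO and back to automata, and it would be useful to know whether finite motivation can be decided in 2-EXPTIME, like satisfiability.

Theorem 5.6 handles upper bounds on stages. We do not know whether it remains true when lower bounds $F\subseteq\Phi^\alpha$ are allowed alongside them.

Finally, our algorithm does not distinguish between the closure ordinals from $\omega_1$ upwards that arise over uncountable structures [Gouveia and Santocanale 2019]. Extending it would require a version of Theorem 4.3 for trees with uncountable branching.
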